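\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\las}{las}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zE}{z^{\mathcal{E}}}
\newcommand{\zC}{z^{\mathcal{C}}}
\newcommand{\zS}{z^{\mathcal{S}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\title{On the Stagnation of the Exact Subgraph and Lasserre Hierarchies:
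Linear Level Lower Bounds for 3-Colorings and Stable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact subgraph hierarchy (ESH) gives upper bounds on the stability number
$\alpha(G)$ of a graph $G$ on $n$ vertices. It starts at the Lov\'asz theta
function $\vartheta(G)$, and on some graphs its first levels bring no
improvement. We ask how long this can last when $\vartheta(G)$ is far from
$\alpha(G)$.

We prove that for every $\eps>0$ there are $\delta>0$ and infinitely many
graphs of bounded degree with $\alpha(G)\le\eps n$, and thus with chromatic
number at least $1/\eps$, for which level $\lfloor\delta n\rfloor$ of the
Lasserre hierarchy does not refute 3-colorability. The same holds for
homomorphisms to any fixed non-bipartite graph, even if the linear equations of
the relaxation must also be solved over the integers.

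As a consequence there are graphs with $\alpha(G)\le\eps n$ on which the ESH,
its compressed and scaled versions and the Lasserre hierarchy all equal
$\vartheta(G)=\chi(\overline G)=n/3$ for a number of levels that is linear in
$n$ for fixed $\eps$. In this statement neither the linear order nor the
constant $1/3$ can be improved.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The stability number $\alpha(G)$ of a graph $G$ on $n$ vertices is the largest
number of pairwise non-adjacent vertices, and the chromatic number $\chi(G)$ is
the least number of stable sets that cover all vertices. Both are NP-hard to
compute. Most bounds for them from semidefinite programming (SDP) start at the
theta function of Lov\'asz~\cite{Lovasz}, which satisfies
$\alpha(G)\le\vartheta(G)\le\chi(\overline G)$, and then add constraints level
by level.

The hierarchy of Lasserre~\cite{Lasserre} does so by enlarging the matrix
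variable. The exact subgraph hierarchy (ESH) of Adams, Anjos, Rendl and
Wiegele~\cite{AARW} keeps the matrix and requires on level $k$ that it is exact
on all subgraphs of order $k$. Gaar and Rendl~\cite{GaarRendl} used it to
compute bounds for stable sets and colorings. Gaar~\cite{Gaar} introduced a
compressed and a scaled version and proved that neither is stronger than the
ESH. She also observed that the ESH can stagnate: for the Paley graph on 61
vertices it equals $\vartheta(G)$ up to level five. Gaar and
Pucher~\cite{GaarPucher} proved such a stagnation for all Paley graphs up to
level about $\sqrt n/2$.

For Paley graphs $\vartheta(G)=\sqrt n$ is still a non-trivial bound. The worst
situation would be a graph with only very small stable sets, for which the
hierarchy returns nothing better than a partition into cliques of the smallest
possible size, and does so for almost as long as it can. Cliques of size two
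cannot have this effect, as we will see. For triangles the question leads to
approximate graph coloring: which level is needed to refute 3-colorability of a
graph whose chromatic number is a huge constant?

We show that the required level is linear in $n$, even for the Lasserre
hierarchy. For every non-bipartite graph $H$ and every $\eps>0$ we obtain
$\delta>0$ and infinitely many graphs $G$ of bounded degree with
$\alpha(G)\le\eps n$, such that the Lasserre relaxation for a homomorphism from
$G$ to $H$ is feasible on level $\lfloor\delta n\rfloor$
(Theorem~\ref{thm:main}). The case $H=K_3$ is 3-colorability. No
complexity assumption is used, and the relaxation satisfies all edge
constraints exactly. It follows that there are graphs with
$\alpha(G)\le\eps n$ on which all three versions of the ESH stay at
\[
\vartheta(G)=\chi(\overline G)=n/3
\]
for linearly many levels (Theorem~\ref{thm:esh}). The constant $\delta$ and the
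degree bound depend on $H$ and $\eps$. To our knowledge, no Lasserre lower
bound of linear level was known with three colors on one side and an
arbitrarily large chromatic number on the other.

The proof turns a system of constraints on labels into a graph whose vertices
are sums of circle-valued functions of the labels. Several ingredients come
from earlier work. Sums over many positions, and the passage from a stable set
to an odd Lipschitz function, are used in OpenAI's proof that vertex cover is
hard to approximate~\cite{OpenAIVC}. As we recall it, the
preprint~\cite{OpenAICol} on 3-colorable graphs combines circle-valued
functions, geometrically distributed amplitudes and a theorem of
Austin~\cite{Austin}. We cite that preprint from memory, use none of its
results, and claim no originality for these ingredients. High-dimensional
expanders were used to shorten reductions in~\cite{BMVY} and for Lasserre lower
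bounds in~\cite{DFHT,HopkinsLin}.

Our contribution is an analysis that loses only a constant factor in the size.
We show that the relevant Fourier frequencies of one position can be put on a
bounded list without looking at any one prescribed other position
(Lemma~\ref{lem:persistent}). On a high-dimensional expander they can then be
listed without looking at any other position at all (Lemma~\ref{lem:lists}).
Finally, a suitable constraint system can be placed directly on such an
expander (Lemma~\ref{lem:system}). The only deep result we rely on is the
existence of these expanders~\cite{KO}.

Section~\ref{sec:hier} recalls the hierarchies. In Section~\ref{sec:systems} we
build the constraint systems and in Section~\ref{sec:graphs} the graphs.
Section~\ref{sec:main} contains the two theorems and a comparison with earlier
lower bounds, and Section~\ref{sec:concl} lists open questions.

Throughout, $[d]=\{1,\dots,d\}$, and graphs are finite and simple unless we say
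otherwise. We write $\T=\R/\Z$, and $|\theta|$ is the distance from
$\theta\in\T$ to $0$. For a finite set $J$ the torus $\T^J$ carries the uniform
probability measure and the metric
$\|\theta-\theta'\|_\infty=\max_a|\theta_a-\theta'_a|$. The Fourier coefficient
of $g\colon\T^J\to\R$ at the frequency $u\in\Z^J$ is
$\widehat g(u)=\int g(\theta)e^{-2\pi\mathrm{i}\langle u,\theta\rangle}\,d\theta$.
The number of non-zero entries of a vector $e$ is $\wt(e)$.

\section{The Hierarchies}
\label{sec:hier}

We first define the bounds under study and determine how much stagnation is
conceivable. Then we explain why it suffices to consider 3-colorings.

\subsection{The Exact Subgraph Hierarchy}

Let $G=(V,E)$ have $n$ vertices. Then $\vartheta(G)$ is the maximum of
$\sum_{v\in V}x_v$ over all vectors $x$ and symmetric matrices $X$ with
\begin{equation}
\label{eq:theta}
\diag(X)=x,\qquad X_{u,v}=0\quad\forall\{u,v\}\in E,\qquad
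\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succcurlyeq0.
\end{equation}

\begin{definition}
Let $\STAB^2(G)$ be the convex hull of the matrices $ss^T$, where $s$ is the
incidence vector of a stable set. For $I\subseteq V$ let $G_I$ be the induced
subgraph and $X_I$ the principal submatrix. The $k$-th level $\zE_k(G)$ of the
ESH is obtained by adding to~\eqref{eq:theta} the exact subgraph constraints
$X_I\in\STAB^2(G_I)$ for all $I$ with $|I|=k$.
\end{definition}

The compressed and the scaled version start from a smaller SDP for
$\vartheta(G)$. About their levels $\zC_k(G)$ and $\zS_k(G)$ we only need
Gaar's result~\cite{Gaar} that
\begin{equation}
\label{eq:gaar}
\zE_k(G)\le\zC_k(G)=\zS_k(G)\le\vartheta(G).
\end{equation}
There are two simple limits to stagnation.

\begin{observation}
\label{obs:limits}
Let $G$ be a graph on $n$ vertices.
\begin{enumerate}
\item[(a)] $\zE_k(G)\le\lceil n/k\rceil\,\alpha(G)$ for $1\le k\le n$.
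\item[(b)] If $\vartheta(G)=\chi(\overline G)$, then
$\vartheta(G)\le(n+2\alpha(G))/3$.
\end{enumerate}
\end{observation}
\begin{proof}
For (a), cover $V$ by $\lceil n/k\rceil$ sets of size $k$. On each of them the
non-negative vector $x$ sums to at most $\alpha(G)$.

For (b), partition $V$ into $\vartheta(G)$ cliques, and let $s$ of them have at
most two vertices. Then $n\ge s+3(\vartheta(G)-s)$, so it suffices to show
$\alpha(G)\ge s$. Let $y_0$ and $(y_v)_{v\in V}$ be Gram vectors of an optimal
matrix in~\eqref{eq:theta}. For every clique $C$ we have
\[
\Big\|y_0-\sum_{v\in C}y_v\Big\|^2=1-\sum_{v\in C}x_v .
\]
So $x$ sums to at most one on every clique, and to exactly one on the cliques of
the partition. The vectors $y'_v=y_v-y_0/2$ have length $1/2$. If $u,v$ are
adjacent and $x_u,x_v\ge1/2$, then $x_u=x_v=1/2$ and $y'_u=-y'_v$. Choose $y$
orthogonal to no $y'_v$. The vertices with $x_v>1/2$, together with those with
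$x_v=1/2$ and $\langle y,y'_v\rangle>0$, form a stable set that meets each of
the $s$ small cliques.
\end{proof}

\subsection{The Lasserre Hierarchy}

Let $W$ and $\Sigma$ be finite sets. A function or an event on $\Sigma^W$ is
\emph{$k$-local} if it depends on at most $k$ coordinates. Let $\cF_k$ be the
linear span of the real $k$-local functions.

\begin{definition}
A \emph{pseudo-expectation of level $k\ge1$} on $\Sigma^W$ is a linear map
$\pE\colon\cF_{2k}\to\R$ such that
\begin{enumerate}
\item[(P1)] $\pE[1]=1$,
\item[(P2)] $\pE[g^2]\ge0$ for all $g\in\cF_k$,
\item[(P3)] $\pE[g]\ge0$ for all non-negative $2k$-local $g$.
\end{enumerate}
A $2k$-local event is \emph{null} if $\pE$ vanishes on its indicator function. A
\emph{pseudo-homomorphism of level $k$} from $G$ to $H$ is a pseudo-expectation
of level $k$ on the maps $h\colon V(G)\to V(H)$, such that for every edge
$\{u,v\}$ of $G$ the event $\{h(u),h(v)\}\notin E(H)$ is null.
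\end{definition}

Condition (P2) says that the moment matrix of order $k$ is positive
semidefinite. By (P1) and (P3), on any $2k$ coordinates $\pE$ is the expectation
under a probability distribution. For a pseudo-homomorphism this distribution
is supported on homomorphisms of the induced subgraph. Hence the moments of a
pseudo-homomorphism of level $k$ are feasible for the $k$-th Lasserre relaxation
of the homomorphism problem. Requiring (P3) only makes our lower bound stronger.

For the stable set problem, the $k$-th level $\las_k(G)$ is the maximum of
$\sum_v y_{\{v\}}$ over all $(y_I)_{|I|\le2k}$ such that $y_\emptyset=1$,
$y_I=0$ whenever $I$ contains an edge, and
$(y_{I\cup I'})_{|I|,|I'|\le k}\succcurlyeq0$, see Laurent~\cite{Laurent}. In
particular $\las_k(G)\le\las_1(G)=\vartheta(G)$.

Relaxations of homomorphism problems are often strengthened by asking also for
an integer solution of their linear equations, possibly with negative entries,
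inside the support of the real solution~\cite{CZ1,CZ2}. The next definition
captures this.

\begin{definition}
Let $\pE$ be a pseudo-expectation of level $k$. An \emph{integer companion} of
$\pE$ is a linear map $\mathcal A\colon\cF_{2k}\to\R$ with $\mathcal A[1]=1$ that
is integral on the indicators of $2k$-local events and zero on those of null
events. For a prime $p$ we call $\pE$ \emph{of type $p$} if it maps the
indicators of $2k$-local events into $\Z[1/p]$.
\end{definition}

The following two rules are immediate from the definitions.

\begin{observation}
\label{obs:local}
Let $\pE$ be a pseudo-expectation of level $k$ on $\Sigma^W$.
\begin{enumerate}
\item[(a)] Let $\Phi\colon\Sigma^W\to(\Sigma')^{W'}$ have $q$-local coordinates,
where $1\le q\le k$. Then $g\mapsto\pE[g\circ\Phi]$ is a pseudo-expectation of
level $\lfloor k/q\rfloor$. It is of type $p$ if $\pE$ is.
\item[(b)] If an event is contained in a union of null events, and all these
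events together depend on at most $2k$ coordinates, then it is null.
\end{enumerate}
\end{observation}

Now we connect colorings and stable sets. The graph $G\,\square\,K_3$ has the
vertices $(v,a)$ with $v\in V(G)$ and $a\in[3]$. Two of them, $(u,a)$ and
$(v,b)$, are adjacent if $u=v$ and $a\ne b$, or if $\{u,v\}\in E(G)$ and $a=b$.

\begin{lemma}
\label{lem:box}
Let $G$ have $n$ vertices and a pseudo-homomorphism of level $k\le n$ to $K_3$.
Then $G'=G\,\square\,K_3$ satisfies $\alpha(G')\le3\alpha(G)$ and
\[
\las_k(G')=\zE_k(G')=\zC_k(G')=\zS_k(G')=\vartheta(G')=\chi(\overline{G'})=n.
\]
\end{lemma}
\begin{proof}
The vertices of $G'$ are covered by three copies of $G$ and also by $n$
triangles. So $\alpha(G')\le3\alpha(G)$ and $\chi(\overline{G'})\le n$.

Let $s_{(v,a)}$ be the indicator of $h(v)=a$, and put $x=\pE[s]$ and
$X=\pE[ss^T]$. The matrix in~\eqref{eq:theta} is positive semidefinite by (P2).
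Every set $I$ of at most $2k$ vertices of $G'$ involves at most $2k$ vertices of
$G$. On these $\pE$ is given by a distribution on proper colorings, under which
$s$ restricted to $I$ is the incidence vector of a stable set. This yields the
edge constraints and the exact subgraph constraints. The entries of $s$ always
sum to $n$, so $\zE_k(G')\ge n$. In the same way
$y_I=\pE[\prod_{i\in I}s_i]$ shows $\las_k(G')\ge n$. Together
with~\eqref{eq:gaar} and $\las_k(G')\le\vartheta(G')\le\chi(\overline{G'})$ this
proves the claim.
\end{proof}

\section{Labeling Systems on High-Dimensional Expanders}
\label{sec:systems}

This section provides the input of our construction. It is a sparse system of
constraints that is very far from satisfiable, looks satisfiable up to a linear
level, and has a hypergraph that resembles a product set.

\subsection{Mixing Families}

\begin{definition}
Let $U_1,\dots,U_d$ be disjoint finite sets of \emph{points} with union $U$. A
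\emph{$d$-partite family} is a non-empty set
$\Omega\subseteq U_1\times\dots\times U_d$ of \emph{tuples}, with the uniform
distribution. Let $\Omega_v$ be the set of tuples containing the point $v$. We
call $\Omega$ \emph{$Q$-regular} if $|\Omega_v|=Q$ for all $v\in U$. We call it
\emph{$\gamma$-mixing} if for all $i\ne j$, $Y\subseteq U_i$ and
$Y'\subseteq U_j$
\begin{equation}
\label{eq:mixing}
\Pr[\sigma_i\in Y,\ \sigma_j\in Y']\le s^2+\gamma s,
\qquad s=\sqrt{\Pr[\sigma_i\in Y]\Pr[\sigma_j\in Y']},
\end{equation}
and the same holds after conditioning all probabilities on the values of
$\sigma$ in any set of positions other than $i$ and $j$.
\end{definition}

If $\Omega$ is $\gamma$-mixing, then so is every non-empty $\Omega_v$, viewed as
a $(d-1)$-partite family. The next lemma is a standard consequence of the
existence of high-dimensional expanders, compare~\cite{GLL}.

\begin{lemma}
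\label{lem:hdx}
For all $d\ge3$ and $\gamma>0$ there is $Q$ such that arbitrarily large
$Q$-regular $\gamma$-mixing $d$-partite families exist.
\end{lemma}
\begin{proof}
Kaufman and Oppenheim~\cite[Theorem~1.4]{KO} proved the following. For all
$d\ge3$ and $\lambda>0$ there are $Q$ and arbitrarily large finite pure
$(d-1)$-dimensional $d$-partite simplicial complexes with two properties. Every
vertex lies in exactly $Q$ maximal faces. For every face with at most $d-2$
vertices, including the empty one, the random walk on the graph of its link has
second largest eigenvalue at most $\lambda$. Here an edge is weighted by the
number of maximal faces of the link that contain it.

Take $\lambda=\gamma/d$ and let $\Omega$ be the set of maximal faces. Fix the
values in all but $r\ge2$ positions. A stationary step of the walk on the link
is obtained by choosing a uniform tuple with these values and a uniform ordered
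pair of distinct free positions. Let $g_i(\sigma_i)$ and $g_j(\sigma_j)$ have
conditional mean zero and variance one, and let $g$ be $g_i$ on $U_i$, $g_j$ on
$U_j$ and zero elsewhere. Then $g$ has mean zero and squared norm $2/r$, and the
quadratic form of the walk at $g$ is $2\E[g_ig_j]/(r(r-1))$. Hence
$\E[g_ig_j]\le(r-1)\lambda\le\gamma$. Applied to centered and normalized
indicator functions this gives~\eqref{eq:mixing}, which is trivial if one of the
indicators is constant.
\end{proof}

\subsection{From Local Lists to Global Lists}

A \emph{line in direction $j$} is a maximal subset of $\Omega$ whose tuples agree
in all positions other than $j$. The lines of one direction partition $\Omega$.
A set $W\subseteq\Omega$ is \emph{$\tau$-thick} if it contains at least a
fraction $\tau$ of every line that it meets. We need a substitute for the
Loomis--Whitney inequality.

\begin{lemma}
\label{lem:thick}
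Let $0<\tau\le1$, $\tau_1=\tau$ and $\tau_{r+1}=\tau_r^2/2$. In an $r$-partite
$\tau_r$-mixing family every non-empty $\tau$-thick set $W$ satisfies
$\Pr[W]\ge\tau_r$.
\end{lemma}
\begin{proof}
For $r=1$ the only line is $\Omega$. Let $r\ge2$, and let $Y_1$ and $Y_2$ be the
projections of $W$ to the first two positions. For $v\in Y_1\cup Y_2$ the set
$W\cap\Omega_v$ is non-empty and $\tau$-thick in $\Omega_v$. By induction it has
density at least $\tau_{r-1}$ there. Thus
$\Pr[W]\ge\tau_{r-1}\Pr[\sigma_i\in Y_i]$ for $i=1,2$. With $s>0$ as
in~\eqref{eq:mixing} we get
\[
\tau_{r-1}s\le\Pr[W]\le s^2+\tau_rs .
\]
So $s\ge\tau_{r-1}-\tau_r\ge\tau_{r-1}/2$, and
$\Pr[W]\ge\tau_{r-1}^2/2=\tau_r$.
\end{proof}

The point of the next lemma is that $K'$ depends neither on the family nor on
the set from which the lists are taken.

\begin{lemma}
\label{lem:lists}
For all integers $r,K\ge1$ and all $\nu\in(0,1)$ there are $\gamma\in(0,1)$ and
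$K'\ge1$ with the following property. Let $\Omega$ be an $r$-partite
$\gamma$-mixing family, and let $P(\sigma)$ for $\sigma\in\Omega$ be sets with
$|\bigcup_{\sigma\in\Lambda}P(\sigma)|\le K$ for every line $\Lambda$. Then there
is $P^*\subseteq\bigcup_{\sigma\in\Omega}P(\sigma)$ with $|P^*|\le K'$ and
$\Pr[P(\sigma)\not\subseteq P^*]\le\nu$.
\end{lemma}
\begin{proof}
Put $\tau=\nu/(rK)$, $\gamma=\tau_r$ and $K'=K/\tau_r$. For each element $u$
start with $W_u=\{\sigma:u\in P(\sigma)\}$. As long as some line $\Lambda$
satisfies $0<|W_u\cap\Lambda|<\tau|\Lambda|$, delete the tuples of $\Lambda$ from
$W_u$. Let $P^*$ consist of those $u$ for which $W_u$ is non-empty at the end.

A line is used at most once for each $u$, and for at most $K$ different $u$. So
the total number of deletions is at most $rK\tau|\Omega|=\nu|\Omega|$. Every
tuple that is never deleted satisfies $P(\sigma)\subseteq P^*$. The final sets
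$W_u$ are $\tau$-thick, so Lemma~\ref{lem:thick} gives
$|P^*|\tau_r\le\sum_u\Pr[W_u]\le\E|P(\sigma)|\le K$.
\end{proof}

\subsection{Construction of the Labeling Systems}

\begin{definition}
A \emph{labeling system} consists of a $d$-partite family $\Omega$, non-empty
finite sets $A$ and $B$, and maps $\varphi_{\sigma,i}\colon A\to B$ for
$\sigma\in\Omega$ and $i\in[d]$. Labels $a_1,\dots,a_d\in A$ are
\emph{consistent at $\sigma$} if
$\varphi_{\sigma,1}(a_1)=\dots=\varphi_{\sigma,d}(a_d)$. A labeling
$\lambda\in A^U$ \emph{satisfies} $\sigma$ if
$\lambda_{\sigma_1},\dots,\lambda_{\sigma_d}$ are consistent at $\sigma$.

The system is \emph{$\beta$-sound} if for all labelings $\lambda$ and all
$i\ne j$
\[
\Pr_\sigma\big[\varphi_{\sigma,i}(\lambda_{\sigma_i})
=\varphi_{\sigma,j}(\lambda_{\sigma_j})\big]\le\beta .
\]
A \emph{pseudo-solution of level $k\ge d$} is a pseudo-expectation of level $k$
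on $A^U$ such that, for every tuple, the event that it is not satisfied is null.
\end{definition}

Our systems are randomly shifted expander codes in the sense of Sipser and
Spielman~\cite{SS}. The pseudo-solutions follow the method of
Grigoriev~\cite{Grigoriev} and Schoenebeck~\cite{Schoenebeck}. We use two primes
only to obtain integer companions, an idea taken from~\cite{BG,LP}.

\begin{lemma}
\label{lem:system}
Let $d\ge3$ and $\beta,\gamma\in(0,1)$. There are $Q$, sets $A$ and $B$, distinct
primes $p_1$ and $p_2$, and $\delta_0>0$ such that for infinitely many $n_0$ the
following exists: a $\beta$-sound labeling system with the sets $A,B$ on a
$Q$-regular $\gamma$-mixing $d$-partite family with $n_0$ points in each part,
together with pseudo-solutions of level $\lfloor\delta_0n_0\rfloor$ of type $p_1$
and of type $p_2$.
\end{lemma}
\begin{proof}
Put $\beta_0=\beta/6$ and $\delta_0=\beta_0^2/64$. We may assume
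$\gamma\le\beta_0/(4d)$. Take $Q$ and a sufficiently large $\Omega$ from
Lemma~\ref{lem:hdx}. Every part has $n_0=|\Omega|/Q$ points. Put
$k=\lfloor\delta_0n_0\rfloor$. For every prime $p\ge Q$ with $p^{\beta_0}\ge4$ we
construct a $3\beta_0$-sound system on $\Omega$ with a pseudo-solution of level
$k$ and type $p$.

This suffices. Take two such primes, and form the disjoint unions of the two
sets $A$ and of the two sets $B$. Two labels can have the same image only if they
come from the same system, so the union is $6\beta_0$-sound. Both
pseudo-solutions remain pseudo-solutions.

\emph{The system.} Let $A\subseteq\F_p^Q$ consist of the evaluations of the
polynomials of degree less than $\lfloor\beta_0Q\rfloor$ at $Q$ distinct
elements, and let $B=\F_p$. Then $|A|\le p^{\beta_0Q}$. By interpolation, every
non-zero vector in $A^\perp$ has more than $\beta_0Q$ non-zero entries. For each
point $v$ fix a numbering of $\Omega_v$, so that $A$ and $A^\perp$ become
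subspaces of $\F_p^{\Omega_v}$. Choose independent uniform
$b_v\in\F_p^{\Omega_v}$ and put
\[
\varphi_{\sigma,i}(a)=a(\sigma)+b_v(\sigma),\qquad\text{where }v=\sigma_i .
\]

Fix $i\ne j$ and one of the at most $p^{2\beta_0|\Omega|}$ labelings of
$U_i\cup U_j$. The two images agree at $\sigma$ with probability $1/p$,
independently for different $\sigma$. So they agree at $3\beta_0|\Omega|$ or more
tuples with probability at most $2^{|\Omega|}p^{-3\beta_0|\Omega|}$. The union
bound gives $d^2(2p^{-\beta_0})^{|\Omega|}\le d^22^{-|\Omega|}<1$. We can
therefore fix the $b_v$ so that the system is $3\beta_0$-sound.

\emph{Expansion.} Consider a collection $c=(c_v)_{v\in U}$ with
$c_v\in A^\perp\subseteq\F_p^{\Omega_v}$. Let $S=\{v:c_v\ne0\}$ and $|c|=|S|$.
Let $\partial c=\sum_vc_v\in\F_p^\Omega$, where each $c_v$ is extended by zeros.
With $r=\beta_0n_0/4$ we claim
\begin{equation}
\label{eq:expansion}
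|c|\le r\quad\Longrightarrow\quad\wt(\partial c)\ge\beta_0Q|c|/2 .
\end{equation}
There are at least $\beta_0Q|c|$ pairs $(v,\sigma)$ with $c_v(\sigma)\ne0$. Put
$s_i=|S\cap U_i|$. By~\eqref{eq:mixing}, the number of these pairs in which
$\sigma$ contains a second point of $S$ is at most
\[
\sum_{i\ne j}Q\Big(\frac{s_is_j}{n_0}+\gamma\sqrt{s_is_j}\Big)
\le Q|c|\Big(\frac{|c|}{n_0}+\gamma d\Big)\le\beta_0Q|c|/2 .
\]
The other pairs give distinct non-zero entries of $\partial c$, which
proves~\eqref{eq:expansion}.

\emph{The pseudo-expectation.} Call $e\in\F_p^\Omega$ \emph{derivable} if
$\wt(e)\le4Qk$ and $e=\partial c$ for some $c$ with $|c|\le r$. In this
case~\eqref{eq:expansion} gives $|c|\le8k/\beta_0\le r/2$. Applying
\eqref{eq:expansion} to the difference of two such collections shows that $c$ is
unique. Put $b(e)=\sum_v\langle c_v,b_v\rangle$. If $e$ and $e'$ are derivable
and $\wt(e\pm e')\le4Qk$, then $e\pm e'$ is derivable and
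$b(e\pm e')=b(e)\pm b(e')$.

Let $\omega=\exp(2\pi\mathrm i/p)$ and $\chi_e(y)=\omega^{\langle e,y\rangle}$
for $y\in\F_p^\Omega$. The $\chi_e$ with $\wt(e)\le s$ form a basis of the
complexification of $\cF_s$. For $\wt(e)\le4Qk$ define
$\pE[\chi_e]=\omega^{b(e)}$ if $e$ is derivable and $\pE[\chi_e]=0$ otherwise.
Then $\pE[1]=1$, and $\pE$ is real on real functions. Among the vectors with
$\wt(e)\le2Qk$, having a derivable difference is an equivalence relation. Choose
a representative $e_C$ in each class $C$. For $g=\sum_{\wt(e)\le2Qk}g_e\chi_e$ we
obtain
\[
\pE\big[|g|^2\big]=\sum_C\Big|\sum_{e\in C}g_e\,\omega^{b(e-e_C)}\Big|^2\ge0 .
\]
A non-negative $2Qk$-local function is the square of a $2Qk$-local function. So
$\pE$ satisfies (P1)--(P3) on level $Qk$.

Let $T\subseteq\Omega$ with $|T|\le2Qk$. The derivable vectors supported in $T$
form a subspace $D$, on which $b$ is linear. For $y^0\in\F_p^T$ the indicator of
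$y|_T=y^0$ is mapped to $p^{-|T|}\sum_{e\in D}\omega^{b(e)-\langle e,y^0\rangle}$,
which is $0$ or $p^{-|T|}|D|$. Hence $\pE$ is of type $p$.

\emph{The pseudo-solution.} Call $v$ \emph{valid} for $y$ if
$y|_{\Omega_v}-b_v\in A$. The indicator of this event is the average of
$\omega^{-\langle c_v,b_v\rangle}\chi_{c_v}$ over $c_v\in A^\perp$, so $\pE$ maps
it to one. Put $\lambda_v=y|_{\Omega_v}-b_v$ if $v$ is valid and $\lambda_v=0$
otherwise. By Observation~\ref{obs:local}(a) this yields a pseudo-expectation of
level $k$ and type $p$ on $A^U$. If all points of $\sigma$ are valid, then
$\varphi_{\sigma,i}(\lambda_{\sigma_i})=y(\sigma)$ for all $i$. As $k\ge d$ for
large $n_0$, Observation~\ref{obs:local}(b) shows that we have a
pseudo-solution.
\end{proof}

\section{The Graph of a Labeling System}
\label{sec:graphs}

We now associate a graph with a labeling system. Pseudo-solutions will give
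pseudo-homomorphisms to an odd cycle, and soundness will force a small
stability number.

\subsection{Lipschitz Functions on Tori}

The parameters of the graph depend on the constant in the next lemma. The lemma
is a consequence of Austin's theorem~\cite{Austin} that Lipschitz functions on
$\T^J$ are close to functions of boundedly many coordinates. For completeness we
give the usual proof by hypercontractivity.

\begin{lemma}
\label{lem:fourier}
For all $L,\kappa>0$ there is $c(L,\kappa)\in(0,1]$ such that, for every finite
set $J$, every $L$-Lipschitz function $g\colon\T^J\to\R$ with
$\|g\|_2^2\ge\kappa$ has a Fourier coefficient of modulus at least $c(L,\kappa)$.
\end{lemma}
\begin{proof}
Let $P$ be the operator that multiplies the coefficient at $u$ by
$3^{-\|u\|_1}$. In dimension one write a real function as $f=a+f_0$, where $a$
is its mean. By Cauchy--Schwarz, $s=\|Pf_0\|_\infty$ is at most
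$(\sum_{u\ne0}9^{-|u|})^{1/2}\|f_0\|_2=\|f_0\|_2/2$. Therefore
\[
\|Pf\|_4^4\le a^4+6a^2s^2+4|a|s^3+s^4\le(a^2+4s^2)^2\le\|f\|_2^4 .
\]
Minkowski's integral inequality extends $\|Pf\|_4\le\|f\|_2$ to all dimensions,
and duality gives $\|Pf\|_2\le\|f\|_{4/3}$.

The partial derivatives of $g$ satisfy $\sum_{a\in J}|\partial_ag|\le L$ almost
everywhere, and $\widehat{\partial_ag}(u)=2\pi\mathrm i\,u_a\widehat g(u)$. Thus
$\sum_u\|u\|_1|\widehat g(u)|^2\le\sum_a\|\partial_ag\|_2^2\le L^2$. So the
frequencies with $\|u\|_1>D=\lceil4L^2/\kappa\rceil$ contribute at most
$\kappa/4$ to $\|g\|_2^2$.

Put $I_a=\|\partial_ag\|_1/L$, so that $\sum_aI_a\le1$. For every $a$,
\[
\sum_{\|u\|_1\le D,\ u_a\ne0}|\widehat g(u)|^2
\le9^D\|P\partial_ag\|_2^2\le9^D\|\partial_ag\|_{4/3}^2\le9^DL^2I_a^{3/2}.
\]
Define $\tau$ by $9^DL^2\sqrt\tau=\kappa/4$. The sum of the right-hand side over
all $a$ with $I_a<\tau$ is at most $\kappa/4$. Hence at least $\kappa/2$ is
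contributed by frequencies with $\|u\|_1\le D$ that are supported on the at most
$1/\tau$ other coordinates. There are at most $(2D+1)^{1/\tau}$ such
frequencies, and the claim follows.
\end{proof}

\subsection{Construction of the Graph}
\label{sec:construction}

Fix an integer $\ell\ge1$ and $\eps\in(0,1)$. We define, in this order,
\begin{gather*}
\eta=\frac1{4\ell+2},\qquad L=\frac2\eta,\qquad
c=c\Big(2L,\frac\eps{16}\Big),\qquad\zeta=\frac{\eps c^2}{64},\\
m=\Big\lceil\frac{4L}c\Big\rceil,\qquad
M=\Big\lceil\frac{128}{c^2\zeta}\Big\rceil,\qquad
Z=1+M+\dots+M^m,\qquad\mu=\Big\lceil\frac{32}\eps\Big\rceil,\\
d=\mu Z,\qquad N=2Ld,\qquad
K=\Big\lceil\frac{16(m+1)^d}{c^2}\Big\rceil,\qquad\nu=\frac\zeta{8d^2}.
\end{gather*}
Let $\gamma$ and $K'$ be given by Lemma~\ref{lem:lists} for $r=d-1$, $K$ and
$\nu$, and put $\beta=\nu/(K'm)^2$. All these numbers depend only on $\ell$ and
$\eps$. In particular they do not depend on the number of labels.

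For the rest of this section fix a labeling system on a $Q$-regular $d$-partite
family $\Omega$.

\begin{definition}
A \emph{configuration} is a pair $\xi=(\sigma,f)$ with $\sigma\in\Omega$ and
$f=(f_1,\dots,f_d)\in(\T^A)^d$. Its \emph{antipode} $\xi^*$ is obtained by adding
$1/2$ to all values of $f_1$. Its \emph{value} under a labeling $\lambda$ is
$\val_\lambda(\xi)=\sum_if_i(\lambda_{\sigma_i})\in\T$. There are two kinds of
moves between configurations.
\begin{enumerate}
\item[(M1)] One may move from $(\sigma,f)$ to any $(\sigma,f')$. The cost is the
maximum of $|\sum_i(f_i(a_i)-f'_i(a_i))|$ over all labels $a_1,\dots,a_d$ that
are consistent at $\sigma$, and zero if there are none.
\item[(M2)] One may move from $(\sigma,f)$ to $(\sigma',f)$ if $\sigma$ and
$\sigma'$ lie on a line in direction $j$ and $f_j$ is constant. The cost is
$1/m$.
\end{enumerate}
Let $\rho(\xi,\xi')\in[0,\infty]$ be the infimum of the total cost of a finite
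sequence of moves from $\xi$ to $\xi'$.
\end{definition}

The function $\rho$ is symmetric, satisfies the triangle inequality, and is
preserved by the involution $\xi\mapsto\xi^*$. By (M1),
\begin{equation}
\label{eq:sup}
\rho\big((\sigma,f),(\sigma,f')\big)\le\sum_{i=1}^d\|f_i-f'_i\|_\infty .
\end{equation}
For \emph{amplitudes} $t\in\{0,\dots,m\}^d$ and \emph{weights}
$w\in([0,1)^A)^d$ let $\xi(\sigma,t,w)$ be the configuration $(\sigma,f)$ with
\[
f_i(a)=\frac{t_i}m\,w_i(a)\pmod1 .
\]
A position of amplitude $0$ can be exchanged by (M2). At a position of amplitude
$m$, uniform weights give a uniform element of $\T^A$.

\begin{definition}
The graph $G$ has $\prod_iM^{m-t_i}$ vertices for each triple $(\sigma,t,w)$ in
which all weights are multiples of $1/N$. Each such vertex $v$ has the
configuration $\xi_v=\xi(\sigma,t,w)$. Vertices $v$ and $v'$ are adjacent if
$\rho(\xi_v^*,\xi_{v'})<\eta$.
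\end{definition}

For the moment we allow loops, and a vertex with a loop belongs to no stable
set. The graph has $n=|\Omega|Z^dN^{d|A|}$ vertices. For a uniform vertex the
tuple, the amplitudes and the weights are all independent, and
\begin{equation}
\label{eq:geometric}
\Pr[t_i=s]=M^{m-s}/Z\qquad(0\le s\le m).
\end{equation}

\begin{lemma}
\label{lem:complete}
The maximum degree of $G$ is at most $(dQ)^mZ^dN^{d|A|}$. If the labeling system
has a pseudo-solution of level $k\ge md$ and type $p$, then $G$ has no loops, and
it has a pseudo-homomorphism of level $\lfloor k/d\rfloor$ and type $p$ to the
cycle $C_{2\ell+1}$.
\end{lemma}
\begin{proof}
Let $v$ and $v'$ be adjacent, and fix a sequence of moves from $\xi_v^*$ to
$\xi_{v'}$ of cost less than $\eta$. It has fewer than $m$ moves (M2), so it
visits at most $m$ tuples. A tuple shares a point with at most $dQ$ tuples,
itself included. This gives the degree bound.

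Represent $C_{2\ell+1}$ on $\Z/(2\ell+1)\Z$, with two elements adjacent if they
differ by $\pm\ell$. For a labeling $\lambda$ put
\[
h(v)=\lfloor(2\ell+1)\val_\lambda(\xi_v)\rfloor\pmod{2\ell+1}.
\]
Each $h(v)$ is $d$-local, so Observation~\ref{obs:local}(a) gives a
pseudo-expectation of the required level and type.

Suppose that $\lambda$ satisfies all tuples of the above sequence. A move (M1)
changes the value by at most its cost, and a move (M2) does not change it. Hence
$|\val_\lambda(\xi_{v'})-\val_\lambda(\xi_v)-1/2|<\eta$. After multiplication by
$2\ell+1$, the difference of the two values lies in $(\ell,\ell+1)$ modulo
$2\ell+1$. So $h(v')-h(v)\in\{\ell,\ell+1\}=\{\pm\ell\}$. The visited tuples
contain at most $md$ points. By Observation~\ref{obs:local}(b), the event that
$h(v)$ and $h(v')$ are not adjacent is null. For $v=v'$ this would be the sure
event, so there are no loops.
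\end{proof}

\subsection{The Stability Number}

Suppose that $G$ has a stable set with at least $\eps n$ vertices, and let $\Xi$
be the set of their configurations. Then $\rho(\xi^*,\xi')\ge\eta$ for all
$\xi,\xi'\in\Xi$. On the set of all configurations define
\[
F_0(\xi)=\max\{0,\,1-\rho(\xi,\Xi)/\eta\},\qquad F(\xi)=F_0(\xi)-F_0(\xi^*).
\]
Then $F=1$ on $\Xi$, and
\begin{equation}
\label{eq:F}
|F|\le1,\qquad F(\xi^*)=-F(\xi),\qquad|F(\xi)-F(\xi')|\le L\rho(\xi,\xi').
\end{equation}

From now on $\sigma$ is uniform in $\Omega$, the amplitudes
follow~\eqref{eq:geometric}, and the weights are uniform in $[0,1)$, all
independently. Rounding the weights down to multiples of $1/N$ gives the
configuration of a uniform vertex. By~\eqref{eq:sup} this changes $F$ by at most
$Ld/N=1/2$. So $F(\xi(\sigma,t,w))\ge1/2$ with probability at least $\eps$, and
\begin{equation}
\label{eq:energy}
\E\big[F(\xi(\sigma,t,w))^2\big]\ge\eps/4 .
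\end{equation}

\begin{definition}
The \emph{probe} of position $i$ at $(\sigma,t,w)$ is the function
$g_i\colon\T^A\to[-1,1]$ whose value at $\theta$ is obtained by replacing $f_i$
with $\theta$ in $\xi(\sigma,t,w)$ and applying $F$. We put
\begin{align*}
\cL_i(\sigma,t,w)&=\{u\in\Z^A:|\widehat g_i(u)|\ge c/2\},\\
\cL_i^+(\sigma,t,w)&=\{u\in\Z^A:|\widehat g_i(u)|\ge c/4\}.
\end{align*}
Frequencies $u$ and $u'$ \emph{match at $(\sigma,i,j)$} if there are
$a,a'\in A$ with $u_a\ne0$, $u'_{a'}\ne0$ and
$\varphi_{\sigma,i}(a)=\varphi_{\sigma,j}(a')$.
\end{definition}

The probe $g_i$ is $L$-Lipschitz and depends neither on $t_i$ nor on $w_i$. Its
lists are short and change slowly.

\begin{lemma}
\label{lem:robust}
We have $|\cL_i^+(\sigma,t,w)|\le16/c^2$. Moreover, let $u\in\cL_i(\sigma,t,w)$
and $j\ne i$, and let $e_j$ be the $j$-th unit vector.
\begin{enumerate}
\item[(a)] $\wt(u)\le m$.
\item[(b)] If $t_j\ge1$, then $u\in\cL_i^+(\sigma,t-e_j,w)$.
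\item[(c)] If $t_j=0$, then $u\in\cL_i^+(\sigma',t,w)$ for every $\sigma'$ on the
line through $\sigma$ in direction $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The size bound follows from Parseval's identity. For (a) let $u\ne0$, and
translate each coordinate $a$ by $\operatorname{sign}(u_a)/(2\|u\|_1)$. This
negates the coefficient of $g_i$ at $u$ and changes $g_i$ by at most
$L/(2\|u\|_1)$. Hence $c\le L/(2\|u\|_1)$, so $\|u\|_1\le m$. In (b) and (c) the
probe changes everywhere by at most $L/m\le c/4$, by~\eqref{eq:sup} and by (M2)
respectively.
\end{proof}

Next we look at two positions of full amplitude. Let $R=\{i:t_i=m\}$ and let
$\mathcal G$ be the event $|R|\ge\mu/2$. The size of $R$ is binomial with mean
$d/Z=\mu$, so Chebyshev's inequality gives
$\Pr[\mathcal G]\ge1-4/\mu\ge1-\eps/8$. On $\mathcal G$ let
$(\mathbf i,\mathbf j)$ be a uniform ordered pair of distinct elements of $R$,
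chosen with fresh randomness.

\begin{lemma}
\label{lem:match}
With probability at least $\zeta$ the event $\mathcal G$ holds and there are
$u\in\cL_{\mathbf i}(\sigma,t,w)$ and $u'\in\cL_{\mathbf j}(\sigma,t,w)$ that
match at $(\sigma,\mathbf i,\mathbf j)$.
\end{lemma}
\begin{proof}
Condition on $\sigma$, on amplitudes for which $\mathcal G$ holds, on
$(\mathbf i,\mathbf j)=(i,j)$, and on all weights except $w_i$ and $w_j$. Then
$f_i=w_i$ and $f_j=w_j$ are independent and uniform in $\T^A$. Let
$g(\theta,\theta')$ be the value of $F$ when $f_i=\theta$ and $f_j=\theta'$. This
function is $2L$-Lipschitz by~\eqref{eq:sup}. By~\eqref{eq:energy} we have
$\E[\mathbf 1_{\mathcal G}\|g\|_2^2]\ge\eps/4-\eps/8$. So with probability at
least $\eps/16$ the event $\mathcal G$ holds and $\|g\|_2^2\ge\eps/16$. In this
case Lemma~\ref{lem:fourier} provides $u,u'\in\Z^A$ with
$|\widehat g(u,u')|\ge c$.

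We show that $u$ and $u'$ match. Adding $1/2$ to $f_i$ gives a configuration at
distance zero from the antipode, so it negates $g$. Therefore $\sum_au_a$ is odd.
For every $\psi\in\T^B$, replacing $(\theta,\theta')$ by
$(\theta+\psi\circ\varphi_{\sigma,i},\ \theta'-\psi\circ\varphi_{\sigma,j})$ is
a move (M1) of cost zero, so it preserves $g$. Therefore
\[
\sum_{a:\,\varphi_{\sigma,i}(a)=b}u_a
=\sum_{a:\,\varphi_{\sigma,j}(a)=b}u'_a\qquad\forall b\in B .
\]
The left-hand sides add up to an odd number, so both sides are non-zero for some
$b$. Thus $u$ and $u'$ match at $(\sigma,i,j)$.

The two probes are $g_i=g(\cdot,w_j)$ and $g_j=g(w_i,\cdot)$. We have
$\E_{w_j}|\widehat g_i(u)|\ge|\widehat g(u,u')|\ge c$ and
$|\widehat g_i(u)|\le1$. Hence $u\in\cL_i$ with probability at least $c/2$ over
$w_j$. Likewise $u'\in\cL_j$ with probability at least $c/2$ over $w_i$. These two
events are independent, and $(\eps/16)(c/2)^2=\zeta$.
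\end{proof}

Lemma~\ref{lem:match} does not yet contradict soundness, because the list of
position $i$ depends on the whole tuple and not just on the point $\sigma_i$. The
distribution~\eqref{eq:geometric} lets us remove this dependence.

\begin{definition}
A frequency $u$ is \emph{persistent} for $(\sigma,w,i)$ if for every $j\ne i$
there are amplitudes $t$ with $t_j=0$ and $u\in\cL_i(\sigma,t,w)$. Let
$P_i(\sigma,w)$ be the set of these frequencies.
\end{definition}

\begin{lemma}
\label{lem:persistent}
For all $\sigma$, $w$ and $i$ we have
\[
\Pr_t\big[\cL_i(\sigma,t,w)\not\subseteq P_i(\sigma,w)\big]\le\zeta/8 .
\]
Moreover, $|\bigcup_{\sigma\in\Lambda}P_i(\sigma,w)|\le K$ for every line
$\Lambda$ in a direction other than $i$.
\end{lemma}
\begin{proof}
Suppose that $u$ is not persistent. Then there is one $j\ne i$ such that every
$t$ with $u\in\cL_i(\sigma,t,w)$ has $t_j\ge1$. The map $t\mapsto t-e_j$ is
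injective on these $t$, and it multiplies their probabilities by $M$. So
Lemma~\ref{lem:robust}(b) gives
\[
\Pr_t[u\in\cL_i(\sigma,t,w)]\le\frac1M\Pr_t[u\in\cL_i^+(\sigma,t,w)].
\]
The sum of the right-hand side over all $u$ is at most $16/(c^2M)\le\zeta/8$.

For the second claim fix $\sigma'\in\Lambda$. By the definition of persistence
and Lemma~\ref{lem:robust}(c), the union is contained in
$\bigcup_t\cL_i^+(\sigma',t,w)$. This set has at most $16(m+1)^d/c^2\le K$
elements.
\end{proof}

Now we can combine the previous lemmas with the list lemma.

\begin{lemma}
\label{lem:sound}
If $\Omega$ is $\gamma$-mixing and the labeling system is $\beta$-sound, then
$\alpha(G)<\eps n$.
\end{lemma}
\begin{proof}
Assume the contrary and use the notation above. Let $\mathcal B_i$ be the event
$\cL_i(\sigma,t,w)\not\subseteq P_i(\sigma,w)$. It is independent of $t_i$, so by
Lemma~\ref{lem:persistent}
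\[
\Pr[\mathcal G\cap\mathcal B_{\mathbf i}]
\le\frac2\mu\sum_{i=1}^d\Pr[t_i=m]\Pr[\mathcal B_i]
\le\frac2\mu\cdot\frac dZ\cdot\frac\zeta8=\frac\zeta4 .
\]
The same bound holds for $\mathbf j$. By Lemma~\ref{lem:match}, with probability
at least $\zeta/2$ over $(\sigma,w)$ there are positions $i\ne j$ and frequencies
in $P_i(\sigma,w)$ and $P_j(\sigma,w)$ that match at $(\sigma,i,j)$. Hence we can
fix $w$, $i$ and $j$ such that this holds for at least a fraction
$\zeta/(2d^2)=4\nu$ of the tuples.

Let $v\in U_i$. The family $\Omega_v$ is $(d-1)$-partite and $\gamma$-mixing, and
its lines are lines of $\Omega$ in directions other than $i$. By
Lemma~\ref{lem:persistent} we may apply Lemma~\ref{lem:lists} to the sets
$P_i(\sigma,w)$ with $\sigma\in\Omega_v$. We get a set $P^*(v)$ of at most $K'$
frequencies, taken from these sets, that contains $P_i(\sigma,w)$ for all but a
fraction $\nu$ of $\Omega_v$. Do the same for the points of $U_j$. Then for at
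least a fraction $2\nu$ of all tuples there are frequencies in $P^*(\sigma_i)$ and
$P^*(\sigma_j)$ that match at $(\sigma,i,j)$.

For $v\in U_i\cup U_j$ let $A(v)\subseteq A$ be the union of the supports of the
frequencies in $P^*(v)$. By Lemma~\ref{lem:robust}(a) we have $|A(v)|\le K'm$.
Choose $\lambda_v\in A(v)$ uniformly and independently whenever $A(v)$ is
non-empty, and choose all other labels arbitrarily. The expected fraction of
tuples with
$\varphi_{\sigma,i}(\lambda_{\sigma_i})=\varphi_{\sigma,j}(\lambda_{\sigma_j})$ is
at least $2\nu/(K'm)^2=2\beta$. This contradicts $\beta$-soundness.
\end{proof}

\section{Lower Bounds of Linear Level}
\label{sec:main}

It remains to apply the construction of Section~\ref{sec:graphs} to the systems
of Section~\ref{sec:systems}.

\subsection{Colorings and Homomorphisms}

\begin{theorem}
\label{thm:main}
Let $H$ be a non-bipartite graph and let $\eps>0$. There are $\delta>0$ and
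$\Delta$ such that for infinitely many $n$ there is a graph $G$ on $n$ vertices
with maximum degree at most $\Delta$ and the following properties.
\begin{enumerate}
\item[(a)] $\alpha(G)\le\eps n$, and hence $\chi(G)\ge1/\eps$.
\item[(b)] There is a pseudo-homomorphism of level $\lfloor\delta n\rfloor$ from
$G$ to $H$ that has an integer companion.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\eps<1$. As $H$ contains an odd cycle $C_{2\ell+1}$, we may also
assume that $H$ is this cycle. Take $d$, $\gamma$ and $\beta$ from
Section~\ref{sec:construction}, and then take the systems of
Lemma~\ref{lem:system}. The numbers $Q$, $|A|$ and $\delta_0$ depend only on
$\ell$ and $\eps$. So the graph $G$ of such a system has $n=Cn_0$ vertices, where
$C=QZ^dN^{d|A|}$ is a constant.

Lemma~\ref{lem:sound} gives (a). For large $n_0$, Lemma~\ref{lem:complete} shows
that $G$ is simple and has bounded degree. It also gives pseudo-homomorphisms
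$\pE_1$ and $\pE_2$ of types $p_1$ and $p_2$ and of level
$\lfloor\delta n\rfloor$, where $\delta=\delta_0/(Cd)$.

The average $\pE=(\pE_1+\pE_2)/2$ is again a pseudo-homomorphism. There are
finitely many events, so for some integer $s\ge1$ both $p_1^s\pE_1$ and
$p_2^s\pE_2$ are integral on the indicators of all
$2\lfloor\delta n\rfloor$-local events. Choose integers $a_1,a_2$ with
$a_1p_1^s+a_2p_2^s=1$. By (P3), an event that is null for $\pE$ is null for
$\pE_1$ and $\pE_2$. Thus $a_1p_1^s\pE_1+a_2p_2^s\pE_2$ is an integer companion
of $\pE$.
\end{proof}

In particular, for no constant $q\ge3$ can a level $o(n)$ of the Lasserre
hierarchy refute 3-colorability for all graphs that are not $q$-colorable.

The assumption on $H$ is necessary. If $H$ is bipartite, let $s_v=\pm1$ indicate
the side of $h(v)$. For a pseudo-homomorphism of level one, the seminorm
$\pE[g^2]^{1/2}$ on $\cF_1$ is one at $s_v$ and vanishes at $s_u+s_v$ for every
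edge $\{u,v\}$. So $G$ has no odd cycle and $\alpha(G)\ge n/2$.

\subsection{Stagnation of the Exact Subgraph Hierarchy}

We return to the question from which we started.

\begin{theorem}
\label{thm:esh}
For every $\eps>0$ there are $\delta>0$ and $\Delta$ such that for infinitely many
$n$ there is a graph $G$ on $n$ vertices with maximum degree at most $\Delta$,
with $\alpha(G)\le\eps n$, and with
\[
\las_k(G)=\zE_k(G)=\zC_k(G)=\zS_k(G)=\vartheta(G)=\chi(\overline G)=\frac n3
\]
for all integers $k$ with $1\le k\le\delta n$.
\end{theorem}
\begin{proof}
Take the graphs of Theorem~\ref{thm:main} for $H=K_3$. Their
pseudo-homomorphisms restrict to all lower levels, so Lemma~\ref{lem:box} applies
on each of these levels. The product with $K_3$ triples the number of vertices
and raises the degrees by two. Hence the claim holds with $\delta/3$ and
$\Delta+2$.
\end{proof}

Theorem~\ref{thm:esh} is sharp in two respects. By
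Observation~\ref{obs:limits}(b) it becomes false for small $\eps$ if $1/3$ is
replaced by a larger constant. By Observation~\ref{obs:limits}(a) the constant
$\delta$ has to tend to zero with $\eps$, so the stagnation cannot last for a
fraction of the levels that is independent of $\eps$.

\subsection{Comparison to Other Lower Bounds}

For the basic SDP relaxation, Karger, Motwani and Sudan~\cite{KMS} gave vector
3-colorable graphs with arbitrarily large chromatic number. On linear levels of
the Lasserre hierarchy, the parity systems of Schoenebeck~\cite{Schoenebeck}
yield graphs with bound $n/4$ and stability number about $n/8$.
Tulsiani~\cite{Tulsiani} separated $q$ colors from exponentially many in $q$ on
linear levels, for large constants $q$. There a large gap requires many colors on
the feasible side, whereas Theorem~\ref{thm:main} keeps three colors, or any odd
cycle, for every gap.

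With three colors, lower bounds of linear level are known for relaxations without
semidefinite constraints, namely for local consistency by Atserias and
Dalmau~\cite{AD} and for its cohomological strengthening by Conneryd, Ghannane
and Pang~\cite{CGP}. Ciardo and \v Zivn\'y ruled out constant levels of linear
programming combined with integer equations~\cite{CZ1}, and the basic SDP
combined with integer equations for all non-bipartite $H$~\cite{CZ2}.
Theorem~\ref{thm:main} handles semidefinite constraints and integer equations
together, on a linear level.

Finally, NP-hardness of distinguishing 3-colorable graphs from graphs with
$\alpha(G)\le\eps n$ was announced in~\cite{OpenAICol}. Reductions can often be
used to transfer lower bounds for hierarchies~\cite{Tulsiani}. However, a
reduction that raises the size to a power $a$ turns a linear level into a level of
order $n^{1/a}$. Lemmas~\ref{lem:lists} and~\ref{lem:system} avoid this loss.

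\section{Conclusions}
\label{sec:concl}

We proved that refuting 3-colorability can require linearly many levels of the
Lasserre hierarchy, even for graphs of bounded degree in which every stable set
contains an arbitrarily small constant fraction of the vertices. For the stable
set problem this gives graphs on which all three versions of the ESH return the
value of a partition into triangles for linearly many levels.

These are asymptotic worst-case statements. Our constants are extremely small, so
the theorems say nothing about graphs of the size that is treated in
computations. Finding the right dependence of $\delta$ on $\eps$ is a natural next
step.

Two further questions remain open. The shifts $b_v$ in Lemma~\ref{lem:system} are
chosen at random, and we do not know an explicit choice. Moreover,
Observation~\ref{obs:limits}(b) uses the equality
$\vartheta(G)=\chi(\overline G)$. Without it, we do not know whether the ESH can
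equal $\vartheta(G)$ exactly for linearly many levels when $\alpha(G)\le\eps n$
and $\vartheta(G)$ is close to $n/2$.

\begin{thebibliography}{99}

\bibitem{AARW} E.~Adams, M.~F. Anjos, F.~Rendl and A.~Wiegele, \emph{A hierarchy
of subgraph projection-based semidefinite relaxations for some NP-hard graph
optimization problems}, INFOR 53 (2015).

\bibitem{AD} A.~Atserias and V.~Dalmau, \emph{Promise constraint satisfaction and
width}, SODA 2022.

\bibitem{Austin} T.~Austin, \emph{On the failure of concentration for the
$\ell^\infty$-ball}, Israel J. Math. 211 (2016).

\bibitem{BMVY} M.~Bafna, D.~Minzer, N.~Vyas and Z.~Yun, \emph{Quasi-linear size
PCPs with small soundness from HDX}, STOC 2025.

\bibitem{BG} C.~Berkholz and M.~Grohe, \emph{Linear Diophantine equations, group
CSPs, and graph isomorphism}, SODA 2017.

\bibitem{CZ1} L.~Ciardo and S.~\v Zivn\'y, \emph{Approximate graph colouring and
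the hollow shadow}, STOC 2023.

\bibitem{CZ2} L.~Ciardo and S.~\v Zivn\'y, \emph{Semidefinite programming and
linear equations vs.\ homomorphism problems}, STOC 2024.

\bibitem{CGP} J.~Conneryd, Y.~Ghannane and S.~Pang, \emph{Lower bounds for CSP
hierarchies through ideal reduction}, SODA 2026.

\bibitem{DFHT} I.~Dinur, Y.~Filmus, P.~Harsha and M.~Tulsiani, \emph{Explicit SoS
lower bounds from high-dimensional expanders}, ITCS 2021.

\bibitem{Gaar} E.~Gaar, \emph{On different versions of the exact subgraph
hierarchy for the stable set problem}, arXiv:2003.13605.

\bibitem{GaarPucher} E.~Gaar and D.~Pucher, \emph{The exact subgraph hierarchy and
its vertex-transitive variant for the stable set problem for Paley graphs},
arXiv:2412.12958.

\bibitem{GaarRendl} E.~Gaar and F.~Rendl, \emph{A computational study of exact
subgraph based SDP bounds for Max-Cut, stable set and coloring}, Math. Program.
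183 (2020).

\bibitem{Grigoriev} D.~Grigoriev, \emph{Linear lower bound on degrees of
Positivstellensatz calculus proofs for the parity}, Theoret. Comput. Sci. 259
(2001).

\bibitem{GLL} T.~Gur, N.~Lifshitz and S.~Liu, \emph{Hypercontractivity on high
dimensional expanders}, STOC 2022.

\bibitem{HopkinsLin} M.~Hopkins and T.-C. Lin, \emph{Explicit lower bounds against
$\Omega(n)$-rounds of sum-of-squares}, FOCS 2022.

\bibitem{KMS} D.~Karger, R.~Motwani and M.~Sudan, \emph{Approximate graph coloring
by semidefinite programming}, J. ACM 45 (1998).

\bibitem{KO} T.~Kaufman and I.~Oppenheim, \emph{Simplicial complexes arising from
elementary matrix groups and high dimensional expanders}, arXiv:1710.05304,
version of February 2019. Preliminary version in STOC 2018.

\bibitem{Lasserre} J.~B. Lasserre, \emph{An explicit exact SDP relaxation for
nonlinear 0-1 programs}, IPCO 2001.

\bibitem{Laurent} M.~Laurent, \emph{A comparison of the Sherali--Adams,
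Lov\'asz--Schrijver, and Lasserre relaxations for 0-1 programming}, Math. Oper.
Res. 28 (2003).

\bibitem{LP} M.~Lichter and B.~Pago, \emph{Limitations of affine integer
relaxations for solving constraint satisfaction problems}, ICALP 2025.

\bibitem{Lovasz} L.~Lov\'asz, \emph{On the Shannon capacity of a graph}, IEEE
Trans. Inform. Theory 25 (1979).

\bibitem{OpenAIVC} OpenAI, \emph{The factor-two hardness threshold for vertex
cover}, preprint, September 2026, \url{https://github.com/openai/math}.

\bibitem{OpenAICol} OpenAI, \emph{Hardness of finding large independent sets in
three-colorable graphs}, preprint, 2026 (title and content cited from memory).

\bibitem{Schoenebeck} G.~Schoenebeck, \emph{Linear level Lasserre lower bounds for
certain $k$-CSPs}, FOCS 2008.

\bibitem{SS} M.~Sipser and D.~A. Spielman, \emph{Expander codes}, IEEE Trans.
Inform. Theory 42 (1996).

\bibitem{Tulsiani} M.~Tulsiani, \emph{CSP gaps and reductions in the Lasserre
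hierarchy}, STOC 2009.

\end{thebibliography}

\end{document}
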